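\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\p}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\rd}{\,{\rm d}}
\newcommand{\bo}{\boldsymbol{\omega}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\subjclass[2020]{93B05, 93B07, 35B27, 35L51}
\keywords{hyperbolic systems, boundary control, Kalman condition, homogenization}

\title[Low frequency control of a hyperbolic system]{Low frequency control of a
coupled hyperbolic system with an oscillating coefficient: a correction and a
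short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n$ one-dimensional wave equations with a periodic coefficient
$a(x/\e)$, a constant coupling matrix and one boundary control. Jena and Sufian
state that the first $[D/\e]$ modes can be brought to rest at a cost bounded,
uniformly in $\e$, by the $L^2\times H^{-1}$ norm of the data. We show that this
is false for every $n\geq2$: the best constant grows at least like $\e^{1-n}$.
We give a short, self-contained proof of a corrected statement. Under the Kalman
condition and a non-resonance condition, for $T>2n(\int_0^1 1/a)^{1/2}$ and
sufficiently small $D$, the cost is uniformly equivalent to an explicit norm
with $j$ additional derivatives in the $j$-th Kalman direction. The threshold
for $T$ cannot be lowered. For data whose norm stays bounded, the minimal
controls converge weakly to the minimal null control of the homogenized system.
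\end{abstract}

\maketitle

\section{Introduction}

Waves in a finely layered medium follow an averaged equation as long as they are
much longer than the layers. When the two scales become comparable this
description breaks down, and the cost of boundary control need not remain bounded
as the layers get thinner \cite{ABR}. It is therefore natural to control only the
long waves and to ask for bounds independent of the period $\e$. This article
treats that question for $n$ coupled wave equations driven by one scalar control.

Two results form the background. Castro \cite{Castro} solved the problem for a
single equation with an oscillating density, and Avdonin and de Teresa \cite{AdT}
studied the coupled system without oscillation. Recently, Jena and Sufian
\cite[Theorem 1.5]{JS} stated an extension of Castro's theorem to coupled systems.
\emph{That theorem cannot be proved as stated.} It is false whenever $n\geq2$, and
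for $n=1$ its control time is too short for some coefficients. We prove both facts,
and we give a short proof of the theorem with the norm and the time corrected.

\subsection{Problem}
Fix a real $n\times n$ matrix $A$, a vector $b\in\R^n$, and a measurable
$1$-periodic function $a$ with $0<a_m\leq a\leq a_M$. For $\e\in(0,1)$, put
\[
a^\e(x):=a(x/\e),\qquad \tau:=\Big(\int_0^1\frac{\rd y}{a(y)}\Big)^{1/2},\qquad
a^0:=\tau^{-2}.
\]
Given $(u^0,u^1)\in\mc H:=(L^2(0,1))^n\times(H^{-1}(0,1))^n$ and $f\in L^2(0,T)$,
we study
\begin{equation}\label{system}
\begin{dcases}
\p_{tt}u^\e-\p_x(a^\e\p_xu^\e)+Au^\e=0, & (t,x)\in(0,T)\times(0,1),\\
u^\e(t,0)=0,\quad u^\e(t,1)=bf(t), & t\in(0,T),\\
u^\e(0,x)=u^0(x),\quad \p_tu^\e(0,x)=u^1(x), & x\in(0,1).
\end{dcases}
\end{equation}
The value $\e=0$ stands for the homogenized system, whose coefficient is $a^0$.

Let $\lambda_1^\e<\lambda_2^\e<\cdots$ be the Dirichlet eigenvalues of
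$-\p_x(a^\e\p_x)$ on $(0,1)$, and let $\varphi_k^\e$ be the $L^2$-normalized
eigenfunctions with $(a^\e\p_x\varphi_k^\e)(0)>0$. We write
\[
\omega_k^\e:=\sqrt{\lambda_k^\e},\qquad \omega_0^\e:=0,\qquad
\beta_k^\e:=-(a^\e\p_x\varphi_k^\e)(1)\neq0.
\]
In particular $\omega_k^0=k\pi/\tau$ and $\varphi_k^0=\sqrt2\sin(k\pi x)$. Testing
\eqref{system} with $\varphi_k^\e$ shows that the mode
$U_k(t):=\langle u^\e(t),\varphi_k^\e\rangle\in\R^n$ satisfies
\begin{equation}\label{mode}
U_k''+(\lambda_k^\e+A)U_k=\beta_k^\e\,bf .
\end{equation}
We use nothing else about solutions, and for rough $a$ we take \eqref{mode} as the
definition of the modes. For $D>0$, set
$\Pi v:=\sum_{k\leq D/\e}\langle v,\varphi_k^\e\rangle\varphi_k^\e$.

\begin{defn}
A function $f\in L^2(0,T)$ is a \emph{low frequency null control} for $(u^0,u^1)$
if $\Pi u^\e(T)=\Pi\p_tu^\e(T)=0$.
\end{defn}

Let $\theta_1,\dots,\theta_n\in\mathbb C$ be the eigenvalues of $A$, listed with
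multiplicity. We need two hypotheses, of which the first is in force throughout.
\begin{itemize}
\item[(H1)] The vectors $b,Ab,\dots,A^{n-1}b$ form a basis of $\R^n$.
\item[(NR)] $\lambda_k^0+\theta_i\neq\lambda_l^0+\theta_j$ for all $i,j$ and all
$k\neq l$.
\end{itemize}

\begin{rem}
Besides (H1), the hypotheses of \cite{JS} are that $a\in W^{2,\infty}$, that $A$ is
symmetric with distinct eigenvalues (H2), and that for every $\e\in(0,1)$
\begin{equation}\tag{H3}
\max_{i,j}|\theta_i-\theta_j|<\min_{k\neq l}|\lambda_k^\e-\lambda_l^\e| .
\end{equation}
Lemma \ref{lem_H3} shows that (H3) implies (NR). Our results therefore apply to
every triple $(a,A,b)$ admitted in \cite{JS}.
\end{rem}

Theorem 1.5 of \cite{JS} asserts that, for $T>2(\int_0^1a)^{1/2}$, there are low
frequency null controls with
\begin{equation}\label{claimed}
\|f^\e\|_{L^2(0,T)}\leq C\|(\Pi u^0,\Pi u^1)\|_{\mc H},
\end{equation}
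where $C$ does not depend on $\e$. It also asserts that the projected state is
bounded in $L^\infty(0,T;\mc H)$ by $C\|f^\e\|_{L^2(0,T)}$.

\begin{rem}[A counterexample]
Take $a\equiv1$, $A=\operatorname{diag}(0,1)$ and $b=(1,1)^{\rm tr}$, so that
(H1)--(H3) hold. Let $k=[D/\e]\geq1$, $u^0=0$ and
$u^1=(0,\beta_k^\e\varphi_k^\e)^{\rm tr}$. These data are bounded in $\mc H$
independently of $k$. By \eqref{mode}, any low frequency null control satisfies
\[
\int_0^Tf(t)\cos(k\pi t)\rd t=0,\qquad
\int_0^Tf(t)\cos\big(t\sqrt{k^2\pi^2+1}\big)\rd t=-1 .
\]
The two cosines differ by at most $T/(2k\pi)$, so
$\|f\|_{L^2(0,T)}\geq2\pi kT^{-3/2}$. Thus \eqref{claimed} fails as $\e\to0$,
whatever $T$ and $D$ are.
\end{rem}

To describe the right norm, expand the data in the Kalman basis as
$u^0=\sum_{j=0}^{n-1}u^0_jA^jb$ and $u^1=\sum_{j=0}^{n-1}u^1_jA^jb$, and define
\[
\|(u^0,u^1)\|_\e^2:=\sum_{k\leq D/\e}\ \sum_{j=0}^{n-1}
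\Big((\lambda_k^\e)^{j}\,|\langle u^0_j,\varphi_k^\e\rangle|^2
+(\lambda_k^\e)^{j-1}\,|\langle u^1_j,\varphi_k^\e\rangle|^2\Big).
\]
The bounds on $a$ give $\lambda_k^\e\asymp k^2$ and
$\|v\|_{H^{-1}}^2\asymp\sum_k|\langle v,\varphi_k^\e\rangle|^2/\lambda_k^\e$,
uniformly in $\e$. Hence, for $D\leq1$,
\begin{equation}\label{compare}
C^{-1}\|(\Pi u^0,\Pi u^1)\|_{\mc H}\leq\|(u^0,u^1)\|_\e\leq
C\e^{1-n}\|(\Pi u^0,\Pi u^1)\|_{\mc H}.
\end{equation}

\begin{theorem}[Controllability]\label{thm_control}
Suppose that (H1) and (NR) hold and that $T>2n\tau$. There are $D_0\in(0,1)$ and
$C>0$, depending only on $a,A,b,T$, with the following property. If $0<D\leq D_0$
and $\e\in(0,1)$, then every $(u^0,u^1)\in\mc H$ has a low frequency null control,
and the one of least norm, $f^\e$, satisfies
\begin{gather}
C^{-1}\|(u^0,u^1)\|_\e\leq\|f^\e\|_{L^2(0,T)}\leq C\|(u^0,u^1)\|_\e,\label{cost}\\
\sup_{0\leq t\leq T}\|(u^\e(t),\p_tu^\e(t))\|_\e\leq C\|f^\e\|_{L^2(0,T)}.
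\label{state}
\end{gather}
\end{theorem}

By \eqref{compare}, estimate \eqref{state} contains the state bound of \cite{JS}.
Likewise, \eqref{cost} gives \eqref{claimed} with $C\e^{1-n}$ in place of $C$, which
is no loss when $n=1$.

\begin{theorem}[Homogenization]\label{thm_hom}
In the setting of Theorem \ref{thm_control}, fix $D\in(0,D_0]$ and data in $\mc H$
with
\begin{equation}\label{bounded}
\sup_{0<\e<1}\|(u^0,u^1)\|_\e<\infty .
\end{equation}
Then $f^\e\rightharpoonup f_0$ in $L^2(0,T)$ as $\e\to0$, where $f_0$ is the control
of least norm that brings the homogenized system to rest at time $T$. Condition
\eqref{bounded} holds if $u^0_j\in H^j_0(0,1)$ and $u^1_j\in H^{j-1}_0(0,1)$ for
$0\leq j<n$, where $H^0_0:=L^2$ and $H^{-1}_0:=H^{-1}$.
\end{theorem}

\begin{theorem}[Optimality]\label{thm_opt}
Suppose that (H1) holds, and let $D>0$ be arbitrary.
\begin{itemize}
\item[(i)] For each $T>0$ there is $c>0$ such that, for all small $\e$, there are
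nonzero data $(u^0,u^1)=(\Pi u^0,\Pi u^1)$ all of whose low frequency null controls
satisfy $\|f\|_{L^2(0,T)}\geq c\,\e^{1-n}\|(u^0,u^1)\|_{\mc H}$.
\item[(ii)] If (NR) holds and $T<2n\tau$, then any low frequency null controls
$f^\e$ for the data $(0,\varphi_1^\e b)$ satisfy $\|f^\e\|_{L^2(0,T)}\to\infty$ as
$\e\to0$.
\end{itemize}
\end{theorem}

So \eqref{claimed} fails for every admissible system with $n\geq2$. For $n=1$ it
fails when $T<2\tau$. For instance, $a\equiv1/4$ gives $2\tau=4$, while \cite{JS}
allows every $T>1$.

\subsection{Discussion}
For a single string, the uniform spectral gap at low frequencies is due to Castro
and Zuazua \cite{CZ}. Combined with Ingham's inequality \cite{Ingham}, it leads to
the control result of \cite{Castro}. In higher dimensions, uniform boundary
observability of low frequencies for scalar equations was obtained by Lin and Shen
\cite{LS}, and the frequency range was enlarged in \cite{GWW,HZ}.

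For a system, the $n$ frequencies $(\lambda_k^\e+\theta_j)^{1/2}$ lie within
$O(1/k)$ of one another. The corresponding exponentials are then almost equal, so no
uniform lower bound by the sum of squares of their coefficients is possible. This is
the error in \cite[Lemma 2.4]{JS}. The valid inequalities for clustered frequencies
\cite{Ullrich,AM,BKL} involve divided differences and a minimal time. Avdonin and de
Teresa \cite{AdT} use this theory for constant $a$ and distinct $\theta_j$. They find
the $n$-fold control time and the non-resonance condition, prove controllability with
a loss of $n-1$ derivatives, and identify the exact reachable space for $n=2$. They
also indicate its analogue for systems in canonical form. Their paper is the closest
to Theorem \ref{thm_control}, and our norm is the $\e$-dependent version of their
spaces. Graded norms for cascade systems also appear in \cite{Alabau}, and a high
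frequency reduction based on the Brunovsk\'y form is used in \cite{CLW}.

The route suggested by this literature would be to import the spectral asymptotics
of \cite{CZ}, apply a theorem on divided differences, and track its constants in
$\e$. We need none of these results, nor Ingham's inequality. After the Kalman basis
is rescaled by the frequency $\omega$, the matrix $(\omega^2+A)^{1/2}$ becomes
$\omega+J+O(1/\omega)$, where $J$ is a fixed nilpotent shift. Up to a square summable
error, each cluster is thus replaced by the functions $t^je^{\pm i\omega t}$,
$0\leq j<n$. These are separated by modulating $n$ fixed test functions. The error is
removed by the compactness--uniqueness method (see \cite{BLR,DO}), and uniqueness
comes from an entire function, as in the moment method \cite{FR}. The control is then
given by the Hilbert Uniqueness Method \cite{Lions}.

Our constant $D_0$ depends on $T$, whereas \cite{JS} chooses $D$ in terms of $a$
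alone. We do not treat the endpoint $T=2n\tau$, or the high frequency and feedback
statements of \cite{JS}.

\subsection{Outline}
Section \ref{sec_spec} contains the spectral estimates and the observability
inequality. Theorems \ref{thm_control} and \ref{thm_hom} are deduced in Section
\ref{sec_unif}. Section \ref{sec_opt} proves Theorem \ref{thm_opt} and completes the
comparison with \cite{JS}.

\section{Spectral estimates and observability}\label{sec_spec}

Unless indicated otherwise, constants depend only on $a,A,b,T$. We begin with a
version of the estimates of \cite{CZ}, which we obtain from Floquet theory.

\begin{lemma}\label{lem_spec}
There is $D_1>0$ such that, for $1\leq k\leq D_1/\e$,
\[
\omega_k^\e-\omega_{k-1}^\e=\frac\pi\tau+O(\e k),\qquad
\|\varphi_k^\e-\varphi_k^0\|_{L^\infty}=O(\e k),\qquad
\beta_k^\e=\beta_k^0\big(1+O(\e k)\big).
\]
\end{lemma}

\begin{proof}
Put $y=x/\e$ and $\kappa=\e\omega$. In terms of
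$V=(\psi,\omega^{-1}a^\e\p_x\psi)$, the equation
$-\p_x(a^\e\p_x\psi)=\omega^2\psi$ reads
\begin{equation}\label{cell}
\p_yV=\kappa\begin{pmatrix}0&1/a(y)\\-1&0\end{pmatrix}V .
\end{equation}
The fundamental matrix $Y(y,\kappa)$ is real, has determinant $1$, and is analytic
in $\kappa$, uniformly for $y\in[0,1]$. The analytic matrix $(Y(1,\kappa)-I)/\kappa$
equals $\left(\begin{smallmatrix}0&\tau^2\\-1&0\end{smallmatrix}\right)$ at
$\kappa=0$. There it has the simple eigenvalue $i\tau$, with eigenvector
$(1,i/\tau)$. For small $\kappa$, the matrix $Y(1,\kappa)$ therefore has an analytic
eigenvector $v(\kappa)=(1,\,i/\tau+O(\kappa))$ with analytic eigenvalue
$1+i\tau\kappa+O(\kappa^2)$. A non-real eigenvalue of a real $2\times2$ matrix of
determinant $1$ has modulus $1$. So this eigenvalue is $e^{i\alpha(\kappa)}$, where
$\alpha(\kappa)=\tau\kappa+O(\kappa^2)$ is real and analytic.

The function $(p,q)(y,\kappa):=e^{-i\alpha(\kappa)y}Y(y,\kappa)v(\kappa)$ is
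$1$-periodic in $y$, and $p(0,\kappa)=1$. Uniformly in $y$, we have $p=1+O(\kappa)$,
$q=i/\tau+O(\kappa)$ and $\p_\kappa p=O(1)$. A nonzero solution with $\psi(0)=0$ is
given by
\begin{equation}\label{bloch}
\psi(x)=\Im\big(e^{i\alpha(\kappa)x/\e}p(x/\e,\kappa)\big),\qquad
a^\e\p_x\psi(x)=\omega\Im\big(e^{i\alpha(\kappa)x/\e}q(x/\e,\kappa)\big).
\end{equation}
Thus, for $\e\omega>0$ small, $\omega^2$ is an eigenvalue exactly when
\[
\Theta(\omega):=\alpha(\e\omega)/\e+\arg p(1/\e,\e\omega)\in\pi\mathbb Z .
\]
Here $\Theta(0)=0$ and $\Theta'(\omega)=\tau+O(\e\omega+\e)$. Fix a small
$\kappa_0>0$ such that $\Theta'\geq\tau/2$ whenever $\e,\e\omega\leq\kappa_0$, and
take $D_1\leq\min\{\kappa_0,\tau\kappa_0/(2\pi)\}$. For $1\leq k\leq D_1/\e$,
monotonicity gives $\Theta(\omega_k^\e)=k\pi$ and $\omega_k^\e\leq2\pi k/\tau$. The
first assertion now follows from the mean value theorem. Moreover,
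\[
\omega_k^\e=\omega_k^0\big(1+O(\e k)\big),\qquad
\zeta_k:=\alpha(\e\omega_k^\e)/\e=k\pi+O(\e k).
\]
At $\omega=\omega_k^\e$, formula \eqref{bloch} therefore gives
$\psi=\sin(k\pi x)+O(\e k)$ and $a^\e\p_x\psi=a^0k\pi(\cos(k\pi x)+O(\e k))$.
Normalizing $\psi$ yields the other two assertions, if $D_1$ is small enough.
\end{proof}

We fix $D_1\leq1/2$ so small that, for $1\leq k\leq D_1/\e$,
\begin{equation}\label{small}
\Big|\omega_k^\e-\omega_{k-1}^\e-\frac\pi\tau\Big|\leq\frac\pi{2\tau},\qquad
|\beta_k^\e|\asymp k,\qquad|\zeta_k-k\pi|\leq1,\qquad\|\psi\|_{L^2}\geq\frac12 .
\end{equation}

Next we rescale the Kalman basis. For $\omega>0$, let $K_\omega$ be the invertible
matrix with $K_\omega e_j=(2\omega)^{-j}A^jb$, where $e_0,\dots,e_{n-1}$ is the
standard basis. Let $\mc C_\omega(t):=\cos(t\sqrt{\omega^2+A})$, defined by its power
series in $\omega^2+A$, and let $\mc S_\omega(t):=\int_0^t\mc C_\omega(s)\rd s$.
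Define two functions with values in $\R^{2n}$ by
\begin{align*}
h_\omega(t)&:=\big(\omega K_\omega^{-1}\mc S_\omega(t)b,\
K_\omega^{-1}\mc C_\omega(t)b\big),\\
\tilde h_\omega(t)&:=\big(\Im w_\omega(t),\ \Re w_\omega(t)\big),\qquad
w_\omega(t):=e^{i\omega t}\sum_{j=0}^{n-1}\frac{(it)^j}{j!}\,e_j .
\end{align*}

\begin{lemma}\label{lem_shift}
We have $|h_\omega(t)-\tilde h_\omega(t)|\leq C/\omega$ for $0\leq t\leq T$ and
$\omega\geq\pi/(2\tau)$.
\end{lemma}

\begin{proof}
By continuity, it suffices to consider large $\omega$. Let $Je_j=e_{j+1}$ for
$j<n-1$ and $Je_{n-1}=0$. The matrix $J_\omega:=(2\omega)^{-1}K_\omega^{-1}AK_\omega$
agrees with $J$ on $e_0,\dots,e_{n-2}$. If $A^nb=\sum_{j<n}\gamma_jA^jb$, then
$J_\omega e_{n-1}=\sum_{j<n}\gamma_j(2\omega)^{j-n}e_j$. So $J_\omega=J+O(1/\omega)$.
The binomial series gives a real matrix
\[
\Omega:=\omega(I+2J_\omega/\omega)^{1/2}=\omega+J+O(1/\omega)
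\quad\text{with}\quad\Omega^2=K_\omega^{-1}(\omega^2+A)K_\omega .
\]
Since $K_\omega^{-1}b=e_0$, we get
$h_\omega(t)=(\omega\Omega^{-1}\Im e^{it\Omega}e_0,\ \Re e^{it\Omega}e_0)$. Finally,
$\omega\Omega^{-1}=I+O(1/\omega)$ and
$e^{it\Omega}e_0=e^{i\omega t}e^{itJ}e_0+O(1/\omega)=w_\omega(t)+O(1/\omega)$.
\end{proof}

Write $\hat g(s):=\int g(t)e^{ist}\rd t$. If the real numbers $s_r$ are at mutual
distance at least $\gamma>0$, and $g$ is supported in a bounded interval $I$, then
\begin{equation}\label{bessel}
\sum_r|\hat g(s_r)|^2\leq C(\gamma,I)\|g\|_{L^2}^2 .
\end{equation}
To see this, sum the Sobolev inequalities
$|\hat g(s_r)|^2\leq C\int_{|s-s_r|<\gamma/2}(|\hat g|^2+|\hat g'|^2)\rd s$ and apply
Plancherel's theorem.

For $0<\delta\leq\pi/(2\tau)$, call a sequence $\bo=(\omega_k)_{k\geq0}$
\emph{$\delta$-regular} if $\omega_0=0$ and
$|\omega_k-\omega_{k-1}-\pi/\tau|\leq\delta$ for all $k\geq1$. We say \emph{regular}
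when $\delta=\pi/(2\tau)$, and we put $\omega_{-k}:=-\omega_k$. All constants below
are independent of $\bo$.

\begin{lemma}\label{lem_model}
Let $\bo$ be regular, let $c=(c_{k,j})\in\ell^2$, and put
$\phi(t):=\sum_{k\in\mathbb Z}\sum_{j=0}^{n-1}c_{k,j}t^je^{i\omega_kt}$. Then
$\|\phi\|_{L^2(0,T)}\leq C\|c\|$. If $T>2n\tau$ and $\bo$ is $\delta$-regular with
$\delta$ small enough, then also $\|c\|\leq C\|\phi\|_{L^2(0,T)}$.
\end{lemma}

\begin{proof}
The first bound is the dual of \eqref{bessel}, applied for each $j$.

For the second, convolve $n$ copies of $\mathbf 1_{(0,2\tau)}$ with a function in
$C_c^\infty(0,T-2n\tau)$ of integral $1$. The result $g\in C_c^\infty(0,T)$ has
$\hat g(0)\neq0$, and $\hat g$ vanishes to order at least $n$ at $m\pi/\tau$ for each
integer $m\neq0$. For $0\leq r<n$, choose a polynomial $P_r$ with
$P_r(s)\hat g(s)=(is)^r/r!+O(s^n)$ as $s\to0$. Then $P_r\hat g=\hat g_r$, where $g_r$
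is a linear combination of $g$ and its derivatives. For $0\leq j<n$, the Schwartz
functions
\[
G_{r,j}(s):=\int_0^Tt^jg_r(t)e^{ist}\rd t=(-i\p_s)^j\hat g_r(s)
\]
vanish at $m\pi/\tau$ for $m\neq0$. At $s=0$ they equal $1$ if $r=j$ and $0$
otherwise.

For $k\neq l$, the number $\omega_k-\omega_l$ is within $\delta|k-l|$ of
$(k-l)\pi/\tau$. Every point between the two has modulus at least
$|k-l|\pi/(2\tau)$. Since $|G_{r,j}'(s)|\leq C|s|^{-3}$, it follows that
$|G_{r,j}(\omega_k-\omega_l)|\leq C\delta|k-l|^{-2}$. Hence the numbers
$d_{l,r}:=\int_0^T\phi(t)g_r(t)e^{-i\omega_lt}\rd t$ satisfy
\[
|d_{l,r}-c_{l,r}|\leq C\delta\sum_{k\neq l}\sum_j\frac{|c_{k,j}|}{|k-l|^2}.
\]
Young's inequality gives $\|d-c\|\leq C\delta\|c\|\leq\|c\|/2$ for small $\delta$,
while \eqref{bessel} gives $\|d\|\leq C\|\phi\|_{L^2(0,T)}$.
\end{proof}

The next lemma says that one can act on a single mode of the homogenized system
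without affecting the others.

\begin{lemma}\label{lem_single}
Assume (NR) and $T>2n\tau$. For each $k\geq1$ and $X\in\R^{2n}$, there is a real
$g\in C_c^\infty(0,T)$ with $\int_0^Tg\,h_{\omega_k^0}=X$ and
$\int_0^Tg\,h_{\omega_l^0}=0$ for all $l\neq k$.
\end{lemma}

\begin{proof}
Put
\[
\mc A_l:=\begin{pmatrix}0&I\\-\lambda_l^0-A&0\end{pmatrix},\qquad
B:=\begin{pmatrix}0\\b\end{pmatrix},\qquad
\chi_l(z):=\det(z-\mc A_l)=\prod_{j=1}^n(z^2+\lambda_l^0+\theta_j).
\]
Then $h_{\omega_l^0}(t)$ is obtained from $e^{t\mc A_l}B$ by an invertible matrix
independent of $t$. The vector $B$ is cyclic for $\mc A_l$ by (H1), because
$\mc A_l^{2r}B=(0,(-\lambda_l^0-A)^rb)$ and
$\mc A_l^{2r+1}B=((-\lambda_l^0-A)^rb,0)$. Euler's product for $\sinh$ gives
\[
E(z):=\prod_{l\neq k}\frac{\chi_l(z)}{(\lambda_l^0)^n}
=\frac{(\lambda_k^0)^n}{\chi_k(z)}\prod_{j=1}^n
\frac{\sinh\big(\tau\sqrt{z^2+\theta_j}\big)}{\tau\sqrt{z^2+\theta_j}} .
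\]
This function is entire. As $\sqrt{z^2+\theta_j}=\pm z+O(1/|z|)$ for large $|z|$, it
satisfies $|E(z)|\leq C_ke^{n\tau|\Re z|}$. By the Paley--Wiener--Schwartz theorem
\cite[Theorem 7.3.1]{Hor}, an entire function with this bound has the form
$E(z)=\langle\mu,e^{tz}\rangle$ for a distribution $\mu$ supported in
$[-n\tau,n\tau]$.

For complex-valued $\eta\in C_c^\infty(n\tau,T-n\tau)$, the function $g:=\mu*\eta$
lies in $C_c^\infty(0,T)$, and
\[
\int_0^Tg(t)e^{t\mc A_l}B\rd t=E(\mc A_l)\int_0^T\eta(t)e^{t\mc A_l}B\rd t .
\]
For $l\neq k$ we have $E(\mc A_l)=0$, by the Cayley--Hamilton theorem. By (NR), $E$
has no zero in common with $\chi_k$, so $E(\mc A_k)$ is invertible. For $l=k$, the
last integral takes every value in $\mathbb C^{2n}$ as $\eta$ varies. Indeed, a
linear form that vanishes on all these values vanishes on $e^{t\mc A_k}B$ for $t$ in
an interval, hence on every $\mc A_k^rB$, and so it is zero. Choose $\eta$
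accordingly and take the real part of $g$.
\end{proof}

For regular $\bo$ and $\xi=(\xi_k)_{k\geq1}\in\ell^2(\R^{2n})$, define
\[
H_{\bo}\xi:=\sum_{k\geq1}\xi_k\cdot h_{\omega_k}\in L^2(0,T),
\qquad\text{so that}\qquad
H_{\bo}^*f=\Big(\int_0^Tf\,h_{\omega_k}\Big)_{k\geq1}.
\]
We write $H_0$ for this operator when $\omega_k=\omega_k^0$ for all $k$. Part (iii)
below is the observability inequality.

\begin{prop}\label{prop_obs}
Let $T>0$.
\begin{itemize}
\item[(i)] For all regular $\bo$, we have $\|H_{\bo}\xi\|_{L^2(0,T)}\leq C\|\xi\|$.
\item[(ii)] If the $\bo^{(m)}$ are regular, $\omega^{(m)}_k\to\omega_k^0$ for each
$k$, and $\xi^{(m)}\rightharpoonup\xi$, then
$H_{\bo^{(m)}}\xi^{(m)}\rightharpoonup H_0\xi$.
\item[(iii)] If (NR) holds and $T>2n\tau$, there is $\delta>0$ such that
$\|\xi\|\leq C\|H_{\bo}\xi\|_{L^2(0,T)}$ for all $\delta$-regular $\bo$.
\end{itemize}
\end{prop}

\begin{proof}
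(i) Define $\tilde H_{\bo}$ in the same way, with $\tilde h$ in place of $h$. Write
$\xi_k=(\xi_k',\xi_k'')\in\R^n\times\R^n$. Then $\tilde H_{\bo}\xi$ is the function
$\phi$ of Lemma \ref{lem_model} with
\[
c_{k,j}=\overline{c_{-k,j}}=\frac{i^j(\xi''_{k,j}-i\xi'_{k,j})}{2\,j!}
\quad(k\geq1),\qquad c_{0,j}=0,
\]
so that $\|c\|\asymp\|\xi\|$. By Lemma \ref{lem_shift},
\begin{equation}\label{error}
\|H_{\bo}\xi-\tilde H_{\bo}\xi\|_{L^2(0,T)}\leq C\sum_{k\geq1}\frac{|\xi_k|}{k}
\leq C\|\xi\| .
\end{equation}
Together with the first bound of Lemma \ref{lem_model}, this proves (i).

(ii) Let $g\in C_c^\infty(0,T)$. Lemma \ref{lem_shift} and one integration by parts
give $|\int_0^Tg\,h_{\omega_k}|\leq C_g/k$ for all regular $\bo$. Since $h_\omega$ is
continuous in $\omega$, dominated convergence shows that
$H_{\bo^{(m)}}^*g\to H_0^*g$ in $\ell^2$. Hence
$\langle H_{\bo^{(m)}}\xi^{(m)},g\rangle\to\langle H_0\xi,g\rangle$. By (i) and
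density, this extends to all $g\in L^2(0,T)$.

(iii) If the claim fails, there are $\delta_m$-regular sequences $\bo^{(m)}$ with
$\delta_m\to0$, and unit vectors $\xi^{(m)}$ with $H_{\bo^{(m)}}\xi^{(m)}\to0$. Along
a subsequence, $\xi^{(m)}\rightharpoonup\xi$, and $H_0\xi=0$ by (ii). Pairing this
identity with the function of Lemma \ref{lem_single} for $X=\xi_k$ gives
$|\xi_k|^2=0$. So $\xi^{(m)}_k\to0$ for each $k$. Since $(1/k)\in\ell^2$ and
$\|\xi^{(m)}\|=1$, it follows that $\sum_k|\xi_k^{(m)}|/k\to0$. By \eqref{error},
$\tilde H_{\bo^{(m)}}\xi^{(m)}\to0$, which contradicts Lemma \ref{lem_model}.
\end{proof}

\section{Uniform bounds and the limit of the controls}\label{sec_unif}

We first express the control problem through $h_\omega$. For $\e\in[0,1)$, set
\[
X_k^\e(t):=\frac1{\beta_k^\e}\Big(\omega_k^\e K_{\omega_k^\e}^{-1}U_k(t),\
-K_{\omega_k^\e}^{-1}U_k'(t)\Big)\in\R^{2n}.
\]
The solution of \eqref{mode} that is at rest at time $T$ is
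$\beta_k^\e\int_t^T\mc S_{\omega_k^\e}(s-t)bf(s)\rd s$. For this solution,
\begin{equation}\label{moment}
X_k^\e(t)=\int_0^{T-t}h_{\omega_k^\e}(s)f(t+s)\rd s,\qquad0\leq t\leq T .
\end{equation}
By uniqueness for \eqref{mode}, the $k$-th mode is at rest at time $T$ if and only if
\eqref{moment} holds at $t=0$.

\begin{proof}[Proof of Theorem \ref{thm_control}]
Let $D\leq D_1$. We may assume $\e\leq D$, since otherwise $\Pi=0$. Continue the
finite sequence $(\omega_k^\e)_{0\leq k\leq D/\e}$ with steps $\pi/\tau$. By
\eqref{small}, this gives a regular sequence $\bo$. Let $H_\e$ be the restriction of
$H_{\bo}$ to the sequences supported in $k\leq D/\e$, and put
$X^\e:=(X_k^\e)_{k\leq D/\e}$. Since $K_\omega^{-1}A^jb=(2\omega)^je_j$ and
$|\beta_k^\e|\asymp\omega_k^\e$, we have
\begin{equation}\label{norms}
\|X^\e(t)\|\asymp\|(u^\e(t),\p_tu^\e(t))\|_\e .
\end{equation}

Let $f$ be any low frequency null control, extended by zero beyond $T$. Then
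\eqref{moment} reads $X^\e(t)=H_\e^*[f(t+\cdot)]$, and Proposition \ref{prop_obs}(i)
gives
\begin{equation}\label{admissible}
\|(u^\e(t),\p_tu^\e(t))\|_\e\leq C\|f\|_{L^2(0,T)},\qquad0\leq t\leq T .
\end{equation}
So far we have used neither (NR) nor the lower bound on $T$. Estimate
\eqref{admissible} yields \eqref{state} and, at $t=0$, the left half of \eqref{cost}.

Now take $\delta$ from Proposition \ref{prop_obs}(iii). By Lemma \ref{lem_spec},
there is $D_0\leq D_1$ such that $\bo$ is $\delta$-regular whenever $D\leq D_0$. Then
$H_\e^*H_\e$ has a uniformly bounded inverse. Put
\begin{equation}\label{hum}
\xi^\e:=(H_\e^*H_\e)^{-1}X^\e(0),\qquad f^\e:=H_\e\xi^\e .
\end{equation}
As $H_\e^*f^\e=X^\e(0)$, the function $f^\e$ is a low frequency null control. It has
the least norm because it is orthogonal to $\ker H_\e^*$. Finally,
$\|f^\e\|_{L^2(0,T)}\leq C\|\xi^\e\|\leq C\|X^\e(0)\|$, and \eqref{norms} gives the
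right half of \eqref{cost}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_hom}]
Fix $k$. By Lemma \ref{lem_spec}, we have $\omega_k^\e\to\omega_k^0$,
$\beta_k^\e\to\beta_k^0$, and $\varphi_k^\e\to\varphi_k^0$ uniformly. The
$\varphi_k^\e$ are bounded in $H_0^1$, so they also converge weakly there. Hence
$X_k^\e(0)\to X_k^0(0)$, and $h_{\omega_k^\e}\to h_{\omega_k^0}$ uniformly on
$[0,T]$. Passing to the limit in \eqref{moment} at $t=0$, we see that every weak
limit of low frequency null controls is a null control of the homogenized system.

By \eqref{bounded}, the vectors $\xi^\e$ in \eqref{hum} are bounded. So any sequence
$\e\to0$ has a subsequence along which $\xi^\e\rightharpoonup\xi$. Along it,
$f^\e\rightharpoonup H_0\xi$ by Proposition \ref{prop_obs}(ii). This limit is a null
control orthogonal to $\ker H_0^*$, so it is $f_0$. Since the limit is unique, the
whole family converges.

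For the last assertion, it suffices to show that, for real $v\in H_0^s(0,1)$ and
integers $-1\leq s<n$,
\[
\sum_{k\leq D_1/\e}k^{2s}|\langle v,\varphi_k^\e\rangle|^2\leq C\|v\|_{H^s}^2 .
\]
The case $s=-1$ was noted before \eqref{compare}. For $s\geq0$, extend $v$ by zero,
and expand the bounded periodic function $p(\cdot,\e\omega_k^\e)$ of \eqref{bloch} in
its Fourier series. The Cauchy--Schwarz inequality gives
\[
|\langle v,\varphi_k^\e\rangle|^2\leq
C\sum_{m\in\mathbb Z}|\hat v(\zeta_k+2\pi m/\e)|^2 .
\]
By \eqref{small}, we have $k\leq\zeta_k\leq\pi/\e$, and consecutive $\zeta_k$ differ
by more than $1$. So the points $\zeta_k+2\pi m/\e$ are at mutual distance at least
$1$, and each has modulus at least $k$. As
$|\zeta|^s|\hat v(\zeta)|=|\widehat{v^{(s)}}(\zeta)|$, the claim follows from
\eqref{bessel} applied to $v^{(s)}$.
\end{proof}

\begin{rem}
Theorem 1.6 of \cite{JS} states instead that $a^\e(1)f^\e\rightharpoonup a^0f_0$,
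with $f_0$ a null control of the homogenized system. This is impossible if $a$ is
continuous and non-constant and the data are nonzero. Choose $y\in[0,1)$ with
$a(y)\neq a^0$, and let $\e=1/(m+y)$ with integers $m\to\infty$. By the first
paragraph of the last proof, $a^0f_0/a(y)$ would be a null control as well as $f_0$.
Then \eqref{moment} forces the data to vanish.
\end{rem}

\section{Optimality of the norm and of the control time}\label{sec_opt}

\begin{proof}[Proof of Theorem \ref{thm_opt}]
(i) A low frequency null control remains one when $D$ is decreased, so we may assume
$D\leq D_1$. For $\e\leq D$, take $k=[D/\e]\geq D/(2\e)$ and the data
$(\varphi_k^\e A^{n-1}b,0)$. Their norm in $\mc H$ is $|A^{n-1}b|$. Estimate
\eqref{admissible} at $t=0$ gives
$C\|f\|_{L^2(0,T)}\geq(\omega_k^\e)^{n-1}\geq c\,\e^{1-n}$, where $c>0$ also depends
on $D$.

(ii) Suppose that the controls stay bounded along a sequence $\e\to0$, and let $f$ be
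a weak limit. For these data, $X_1^\e(0)=(0,-e_0)/\beta_1^\e$ and $X_k^\e(0)=0$ for
$k\geq2$. Passing to the limit in \eqref{moment}, we find that $f\neq0$ and
$\int_0^Tf\,h_{\omega_k^0}=0$ for $k\geq2$. In the notation of the proof of Lemma
\ref{lem_single}, the nonzero entire function
\[
F(z):=\int_0^Tf(t)e^{(t-T/2)z}\rd t
\]
satisfies $F(\mc A_k)B=0$ for $k\geq2$. Since $B$ is cyclic, $F(\mc A_k)=0$ and
$\chi_k$ is the minimal polynomial of $\mc A_k$. Hence $\chi_k$ divides $F$.

Each $\chi_k$ has $2n$ roots, of modulus $k\pi/\tau+O(1)$, and by (NR) no two of
these polynomials share a root. So $F$ has at least $2n\tau r/\pi-C$ zeros in
$0<|z|\leq r$, counted with multiplicity. On the other hand,
$|F(z)|\leq Ce^{T|\Re z|/2}$, and the mean of $T|\Re z|/2$ over $|z|=r$ is $Tr/\pi$.
Jensen's formula gives $2n\tau r/\pi\leq Tr/\pi+O(\log r)$ as $r\to\infty$. This
contradicts $T<2n\tau$.
\end{proof}

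It remains to check that the hypotheses of \cite{JS} imply ours. Letting $\e\to0$ in
(H3) gives only a non-strict inequality, so a short argument is needed.

\begin{lemma}\label{lem_H3}
If (H3) holds for all small $\e$, then (NR) holds.
\end{lemma}

\begin{proof}
Since $\lambda_2^0-\lambda_1^0=\min_{k\neq l}|\lambda_k^0-\lambda_l^0|$, it suffices
to prove $\lambda_2^\e-\lambda_1^\e\leq\lambda_2^0-\lambda_1^0$ for $\e=1/m$, with
$m$ a large integer. For such $\e$ we have $p(1/\e,\kappa)=1$ in the proof of Lemma
\ref{lem_spec}. So, for $k=1,2$,
\[
\lambda_k^0-\lambda_k^\e=m^2R(k\pi/m),\qquad
R(s):=a^0s^2-\big(\alpha^{-1}(s)\big)^2 .
\]
We must show that $R$ is nondecreasing on some interval $[0,s_0]$. As $R$ is analytic
and $R(0)=0$, it is enough to show that $R(s)\geq0$ for small $s>0$.

Let $\kappa>0$ be such that $\kappa^2$ is the minimum of
$\int_0^1|\sigma'|^2\big/\int_0^1a^{-1}|\sigma|^2$ over nonzero $\sigma\in H^1(0,1)$
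with $\sigma(1)=e^{is}\sigma(0)$. The test function $e^{isy}$ gives
$\kappa^2\leq a^0s^2$. A minimizer satisfies $-\sigma''=\kappa^2\sigma/a$ and
$\sigma'(1)=e^{is}\sigma'(0)$. Thus $V=(-\sigma',\kappa\sigma)$ solves \eqref{cell}
with $V(1)=e^{is}V(0)$, so $e^{is}$ is one of the eigenvalues
$e^{\pm i\alpha(\kappa)}$ of $Y(1,\kappa)$. Both $s$ and $\alpha(\kappa)$ are small
and positive. Hence $s=\alpha(\kappa)$, and $R(s)=a^0s^2-\kappa^2\geq0$.
\end{proof}

\end{document}
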